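\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{informalthm}{Informal Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Rhat}{\widehat R}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Benign Overfitting of Two-Layer ReLU Networks with Nonlinear Spikes:
A Sharp Width Threshold and Noiseless Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

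\begin{abstract}
Park, Bl\"obaum and Kasiviswanathan showed that a two-layer ReLU network overfits benignly in fixed dimension $d$ when most of its neurons start on tiny spherical caps.
Their networks are wide enough for these neurons to respond linearly to the residuals.
We study the nonlinear response and obtain a lower bound and a construction.
First, for cap diameter $a$ and a slowly vanishing ridge parameter, their sufficient width can be lowered to any diverging multiple of $a^{-2d-2}$, but to no constant multiple.
At a constant multiple, gradient flow still interpolates with negligible spikes, yet it converges to a wrong function, which we compute.
Second, training both layers turns the nonlinearity into an advantage.
Square-loss gradient flow on a network of polynomial width interpolates labels of which nearly half may be corrupted, and has mean absolute error $O((\log n/n)^{s/(d-1)})$ for Sobolev targets of order $s\le d/2$.
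Up to the logarithm, no method does better on clean labels.
Kernel flows cannot improve on $n^{-s/(2s+d-1)}$.
\end{abstract}

\section{Introduction}

A predictor overfits benignly if it fits noisy labels exactly and is nevertheless consistent \cite{bartlett}.
In fixed dimension this fails for common kernels \cite{rakhlin}, but it can be arranged by adding narrow spikes to a smooth estimate \cite{belkin,haas}.
Park et al.~\cite{park} obtained such predictors from gradient flow on finite ReLU networks with inputs on $\Sph$.
A few global neurons learn the regression function, and many local neurons, each active on at most one training point, absorb the residuals.
The interpolating limit is kernel ridge regression plus spikes.
They leave the optimal width and sample size open.

Ridge regression appears for a specific reason.
At large width, the height of a spike is proportional to the time integral of the residual at its training point.
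Spikes then have a quadratic cost, and the global neurons minimize a square loss.
If the height is a nonlinear function $\Psi$ of that integral, the global neurons instead minimize a loss with derivative $\Psi^{-1}$.
The spikes can therefore be invisible on test data and still decide what the network learns.
We use this observation in two directions.

\begin{informalthm}[Theorems~\ref{thm:width} and~\ref{thm:rate}, Proposition~\ref{prop:lower}]
Fix $d\ge2$, put $q=d-1$, and let the inputs be uniform on $\Sph$.
\begin{enumerate}[(i)]
\item Take the network of \cite{park} with cap diameter $a$ small enough and a slowly vanishing ridge parameter.
It overfits benignly for every bounded response law when the width satisfies $m\gg a^{-2d-2}$.
At every constant multiple of $a^{-2d-2}$, its interpolating limit is inconsistent, even for a constant regression function.
\item Suppose that each label equals $f^\circ(x)$ with conditional probability at least $0.51$ and is otherwise arbitrary in $[-1,1]$.
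From a data-independent initialization of polynomial width, square-loss gradient flow on both layers converges to an interpolant.
With high probability, from a polynomial time onward and for all $s\le d/2$, its $L^1$ error is $O((\log n/n)^{s/q})$ if $f^\circ\in H^s$.
The minimax error without any noise is at least of order $n^{-s/q}$.
\end{enumerate}
\end{informalthm}

For $d\le4$, part~(i) applies to the cap diameter used in \cite[Theorem~4.5]{park}.
The threshold is then $(n^2\log n)^{2+4/q}$, whereas that theorem asks for width at least of order $n^{5+8/q}$.
The failure at the threshold differs from the usual failure of interpolation in fixed dimension: the variance vanishes and a bias remains.

Part~(ii) shows that, under label corruption, the rate of benign overfitting can be improved all the way to the noiseless limit.
The network uses the square loss, a single learning rate, no penalty and no stopping rule.
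No choice of kernel and no label-independent stopping time gives a kernel flow this accuracy.

Both proofs solve the equations of the local neurons exactly.
With frozen output weights, some local neurons switch off, which makes $\Psi$ concave on the positive axis and gives large residuals too much influence.
With trained output weights, $\Psi$ is a hyperbolic sine, and all residuals that are not tiny have nearly the same influence.

\subsection{Related Work}

The interpolators of \cite{belkin,haas} are linear in the labels, and the networks of \cite{park} follow a kernel flow that is linear in the labels.
Proposition~\ref{prop:lower} limits all such rules.
Shamir~\cite{shamir} showed that a linear interpolator with many weak features can optimize a different loss on its strong features and so be inconsistent.
In Theorem~\ref{thm:width} the change of loss is caused by finite width alone.

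The closest precedents for Theorem~\ref{thm:rate} are due to You et al.~\cite{you} and Liu et al.~\cite{liu}.
They add a quadratically parametrized slack variable for each observation and show that gradient flow penalizes the slacks in $\ell_1$.
The recovery guarantee of \cite{liu} concerns a linear model with $O(\sqrt n)$ corrupted labels.
The slacks are auxiliary variables, so the predictor itself does not interpolate.
We show that ordinary ReLU neurons can play their role, and we obtain a nonparametric rate with a constant fraction of corrupted labels.
The hyperbolic-sine formula is known for diagonal linear networks \cite{woodworth}.
Zhou and Ge~\cite{zhou} use a quadratic parametrization for the signal and a linear one for the noise, the reverse of our assignment.
Networks can also resist label corruption by stopping before they fit it \cite{li}, and Werner~\cite{werner} studies interpolation of contaminated data by simulation.

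Recovery by least absolute deviations is classical for linear models \cite{candes}; see \cite{dpt} for the corruption model in part~(ii) and \cite{steinwart} for fast rates when a quantile is an atom.
Our sampling lemma follows an argument of Talagrand~\cite{talagrand}.
Optimal approximation by ReLU networks with fixed inner weights is known \cite{petrushev,lmx}, as are related Gram-matrix bounds \cite{karhadkar}; we prove the version we need.
We also use large weights to immobilize neurons \cite{chizat} and a path-length argument as in \cite{oymak}.

\section{Setup}\label{sec:setup}

We fix $d\ge2$ and write $q=d-1$.
The observations $(x_i,y_i)_{i\le n}$ are i.i.d., the input law $\rho$ is uniform on $\Sph$, and $|y|\le1$.
We write $\nm\cdot_1$ and $\nm\cdot_\rho$ for the norms of $L^1(\rho)$ and $L^2(\rho)$.
For $u\in\R^n$ let $\nm u_n^2=\frac1n\sum_iu_i^2$ and $\nm u_{n,1}=\frac1n\sum_i|u_i|$; for a function these refer to its values on the sample.
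The training risk is $\Rhat(f)=\nm{y-f}_n^2$, and the excess risk is $\nm{f-f^\star}_\rho^2$ with $f^\star(x)=\E[y\mid x]$.
The Sobolev norm is $\nm f_{H^s}^2=\sum_l(1+l)^{2s}\nm{f_l}_\rho^2$, where $f_l$ is the spherical harmonic component of degree $l$.
Constants $c,C>0$ may depend on the fixed parameters of a statement, but not on $n$.

A cap of chord radius $b\le1$ has mass at most $b^q$ \cite[Lemma~B.1]{park}, so
\begin{equation}\label{eq:sep}
\Pr\Bigl[\min_{i\ne k}\nm{x_i-x_k}\le b\Bigr]\le n^2b^q .
\end{equation}

Our rate results use the following noise condition.

\begin{defn}[Median Margin]
The response has \emph{median $f^\circ$ with margin $\gamma\in(0,1]$} if, almost surely,
\[
\Pr[y>f^\circ(x)\mid x]\le\frac{1-\gamma}2,\qquad \Pr[y<f^\circ(x)\mid x]\le\frac{1-\gamma}2 .
\]
\end{defn}

This holds if the label is correct with conditional probability at least $(1+\gamma)/2$, whatever its law otherwise.
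The fraction one half cannot be reached, since two targets could then give the same data.
The condition also holds for symmetric noise that vanishes with conditional probability at least $\gamma$.
In that case most labels may be wrong, and $f^\circ=f^\star$.

\section{Rate Constraints}

We first record what clean labels allow and what kernel methods can reach.
Call a rule \emph{affine} if $\widehat f=w_0+\sum_iy_iw_i$, where $w_0,\dots,w_n\in L^1(\rho)$ depend only on the inputs and on independent randomness.
This includes ridge regression and gradient flow for any label-independent kernel, penalty and time $t\le\infty$.
In particular, it includes the linearization of any network at any data-independent initialization.
Let $\mathcal F_s=\{f\mid\nm f_{H^s}\le1,\ \nm f_\infty\le1/2\}$.

The next result, proved in Appendix~\ref{app:lower}, uses the standard hypercube of bump functions \cite{tsybakov}.

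\begin{prop}\label{prop:lower}
For each $s>0$ there is $c>0$ such that the following hold for all $n$.
\begin{enumerate}[(i)]
\item Let $y=f^\circ(x)$. For every rule there is $f^\circ\in\mathcal F_s$ with $\Pr[\nm{\widehat f-f^\circ}_1\ge cn^{-s/q}]\ge c$.
\item Let $y=f^\circ(x)+\xi$, where $\xi$ is independent of $x$, equals $\pm1/2$ with probability $1/8$ each, and is zero otherwise.
For every affine rule there is $f^\circ\in\mathcal F_s$ with
\[
\Pr[\nm{\widehat f-f^\circ}_1\ge cn^{-s/(2s+q)}]\ge c,
\]
and there is a constant $f^\circ\in[-1/2,1/2]$ with $\Pr[\nm{\widehat f-f^\circ}_1\ge cn^{-1/2}]\ge c$.
\end{enumerate}
\end{prop}

The noise in~(ii) has mean zero and margin $3/4$, so both \cite{park} and Theorem~\ref{thm:rate} apply to it.

\section{Nonlinear Spikes}

Section~\ref{sec:model} defines the two networks, and Section~\ref{sec:response} solves the dynamics of one spike.
The main results are in Section~\ref{sec:main}, and Section~\ref{sec:outline} outlines their proofs.

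\subsection{Networks, Training and Initialization}\label{sec:model}

Let $\phi(u)=\max\{u,0\}$, $z_x=(x,1)$ and $z_i=z_{x_i}$.
The trainable parameters $\Theta$ follow the Clarke gradient flow $\dot\Theta\in-\partial^C\Rhat$.
We write $f_t$ for the network at time $t$ and $r_i=y_i-f_t(x_i)$.
Global solutions exist.
Along any solution and at almost every time, $\frac d{dt}\Rhat=-\nm{\dot\Theta}^2$, and $\dot\Theta$ is given by backpropagation with gates $\vartheta_{ji}\in[0,1]$ that equal $\phi'(\theta_j^\top z_i)$ whenever $\theta_j^\top z_i\ne0$.
These facts hold because the loss is nonnegative, locally Lipschitz and piecewise polynomial \cite{cortes,davis}; see also \cite[Lemma~C.1]{park}.
Our results cover every solution.

\paragraph{Frozen Outputs.}
The network of \cite{park} is $f(x)=m^{-1/2}\sum_{j\le m}s_j\phi(\theta_j^\top z_x)$, and only the rows $\theta_j$ are trained.
Given a cap diameter $a$ and a ridge parameter $\lambda$, put
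\[
h=\frac{a^2}8,\qquad v=\rho\{x\mid x^\top e_1>1-h\},\qquad p=\frac{2v}{n\lambda+2v},\qquad \nu=pn\lambda=2(1-p)v .
\]
The rows start in $m/2$ independent identical pairs with opposite signs $s_j=\pm1$.
With probability $p$ a pair is \emph{global} and starts at $(Z_j,-1)$ with $Z_j\sim N(0,I_d)$.
Otherwise it is \emph{local} and starts at $(C_j/(1-h),-1)$ with $C_j\sim\rho$.
Normalized time is $\tau=2\nu t/n$, and primes on time-dependent quantities denote $d/d\tau$.
We define the critical width and the relative width by
\begin{equation}\label{eq:critical}
m_c=\Bigl(\frac{2(1-h)}{\nu h}\Bigr)^2\asymp a^{-2d-2},\qquad \kappa_n=\sqrt{m/m_c}.
\end{equation}

\paragraph{Trained Outputs.}
The second network is $f(x)=\sum_{j\le m}c_j\phi(\theta_j^\top z_x)$.
All $c_j$ and $\theta_j$ are trained, and $c_j(0)=0$.
For a small $\ell>0$, let $\{\pm w_1,\dots,\pm w_N\}$ be a maximal symmetric $\ell$-separated subset of $\Sph$.
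Our \emph{dictionary} consists of the functions $\varphi_j(x)=\phi(\bar\theta_j^\top z_x)$, where $\bar\theta_j$ runs through
\[
(w_k,0),\ (w_k,\ell^{2d})\quad(k\le N),\qquad (e_k,2)\quad(k\le d),\qquad (0,2).
\]
Let $V$ be its span, which contains the affine functions.

The following lemma shows that $V$ approximates Sobolev functions and contains no peaks narrower than $\ell$.
Its proof in Appendix~\ref{app:dictionary} inverts the step and ReLU transforms on the sphere.

\begin{lem}\label{lem:dictionary}
There are $C,C_0$, depending only on $d$, such that for all small $\ell$:
\begin{enumerate}[(i)]
\item $\min_{g\in V}\nm{f-g}_\rho\le C\ell^s\nm f_{H^s}$ for all $0\le s\le d/2$ and $f\in H^s$;
\item every $g\in V$ satisfies $\nm g_\infty\le\sqrt\Lambda\nm g_\rho$ and $\nm g_\rho\le\sqrt\Lambda\nm g_1$, where $\Lambda=C\ell^{-q}$;
\item if $g=\sum_j\beta_j\varphi_j$, then $\sum_j|\beta_j|\le\ell^{-C_0}\nm g_1$.
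\end{enumerate}
\end{lem}

Given a margin $\gamma$ and an exponent $K\ge1$, take $C_1=C_1(d,\gamma)$ from Lemma~\ref{lem:sampling} and set
\begin{equation}\label{eq:schedule}
\begin{gathered}
\ell=(C_1\log n/n)^{1/q},\qquad P=2\ell^{-C_0},\qquad \eps=n^{-40K/\gamma},\qquad D=\sqrt{n/\eps},\\
A=(nPD)^{20K},\qquad \eta=4\sqrt\eps/A,\qquad T=KD^2\log n .
\end{gathered}
\end{equation}
The \emph{global} neurons start at $A\bar\theta_j$.
The \emph{local} neurons start at $A(C_j,\eta-1)$, where the $C_j$ form a maximal $\sqrt\eta$-separated subset of $\Sph$.
This initialization is deterministic.
The width, the initial weights and $T$ are polynomial in $n$; we have not optimized the exponents.

\subsection{Spike Response}\label{sec:response}

In either network, let $J_i$ be the set of local neurons with positive initial preactivation at $x_i$, and let $b_i$ be their total output at $x_i$.
Call $J_i$ \emph{isolated} while its neurons have negative preactivation at every other training input.
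For frozen outputs and $j\in J_i$, define $U_j=\frac12\nu\sqrt m\,\theta_j^\top z_i$ and
\[
F_i(u)=\frac2{\nu m}\#\{j\in J_i\mid U_j(0)>u\},\qquad \chi_i=\frac2{\nu m}\#\{j\in J_i\mid U_j>0\}.
\]

An isolated spike is driven by a single residual, so its equations can be integrated.

\begin{prop}\label{prop:response}
Suppose that $J_i$ has been isolated since time zero.
\begin{enumerate}[(i)]
\item With frozen outputs, $U_j'=s_j\vartheta_{ji}r_i$ and $b_i'=\chi_ir_i$.
If $r_i$ has not changed sign, then $\chi_i=\frac12(F_i(0)+F_i(|\alpha_i|))$, where $\alpha_i=\int_0^\tau r_i$.
\item With trained outputs, let $u_j=\theta_j^\top z_i$ and $\alpha_i=\frac{4\sqrt2}n\int_0^tr_i$. Then
\[
u_j=u_j(0)\cosh(\alpha_i/2),\qquad b_i=\eps_i\sinh\alpha_i,\qquad\text{where }\eps_i=\frac1{2\sqrt2}\sum_{j\in J_i}u_j(0)^2 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
With frozen outputs, every row obeys
\begin{equation}\label{eq:rows}
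\theta_j'=\frac{s_j}{\nu\sqrt m}\sum_k\vartheta_{jk}r_kz_k .
\end{equation}
For $j\in J_i$ only $k=i$ contributes, and $\nm{z_i}^2=2$ gives the equation for $U_j$.
Differentiating $b_i=\frac2{\nu m}\sum_{j\in J_i}s_j\phi(U_j)$ gives $b_i'=\chi_ir_i$ almost everywhere.
If $r_i$ keeps its sign, one member of each pair increases and stays active.
The other decreases and is active exactly while $|\alpha_i|<U_j(0)$.

With trained outputs, $\dot c_j=\frac2nr_iu_j$ and $\dot u_j=\frac4nr_ic_j$ while $u_j>0$.
The solution is $u_j=u_j(0)\cosh(\alpha_i/2)$ and $c_j=u_j(0)\sinh(\alpha_i/2)/\sqrt2$.
Thus $u_j$ stays positive, and summing $c_ju_j$ gives $b_i$.
\end{proof}

We will see that $F_i(u)$ is close to $(1-u/\kappa_n)_+^{q/2}$.
The response with frozen outputs is therefore described by the odd increasing function
\[
\Psi_\kappa(\alpha)=\frac12\int_0^\alpha\Bigl[1+(1-|u|/\kappa)_+^{q/2}\Bigr]du .
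\]
Its slope lies in $[1/2,1]$, and it tends to the identity as $\kappa\to\infty$.

\subsection{Main Results}\label{sec:main}

Let $\bar a_n=\frac12(3n^2\log(n+e))^{-1/q}$ be the cap diameter of \cite[Theorem~4.5]{park}.
That theorem concerns the normalized times $\tau\ge\log n$, and so does ours.

\begin{thm}[Width Threshold]\label{thm:width}
Consider the network with frozen outputs, with
\[
0<a_n\le\min\{\bar a_n,n^{-2/3}\},\qquad (\log n)^{-1/3}\le\lambda_n\to0 .
\]
In each of the following cases, with probability tending to one, every solution converges to an interpolant and has training risk at most $n^{-2/3}$ for $\tau\ge\log n$.
The stated limits hold in probability, uniformly over solutions and over $\tau\in[\log n,\infty]$.
\begin{enumerate}[(i)]
\item If $\kappa_n\lambda_n^3\to\infty$, then $\nm{f_t-f^\star}_\rho\to0$ for every response law.
\item Let $\kappa_n\to\kappa\in(0,\infty)$, and let $y\in\{-1,1\}$ be independent of $x$ with mean $\mu\in(0,1)$.
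Then $\nm{f_t-\mu_\kappa}_\rho\to0$, where $\mu_\kappa$ is the unique solution of
\begin{equation}\label{eq:root}
(1+\mu)\Psi_\kappa^{-1}(1-\mu_\kappa)=(1-\mu)\Psi_\kappa^{-1}(1+\mu_\kappa).
\end{equation}
Moreover $0<\mu_\kappa<\mu$, so the excess risk tends to $(\mu-\mu_\kappa)^2>0$.
\end{enumerate}
\end{thm}

\begin{rmk}[Sharpness]
Given any $\omega_n\to\infty$, choose $\lambda_n=\max\{\omega_n^{-1/12},(\log n)^{-1/3}\}$.
By~(i), the condition $m\ge\omega_nm_c$ then guarantees benign overfitting.
By~(ii), no condition $m\ge Cm_c$ does.
For $d\le4$ we may take $a_n=\bar a_n$, which gives $m_c\asymp(n^2\log n)^{2+4/q}$.
For $d\ge5$ we need caps smaller than $\bar a_n$ to keep the global neurons near their initialization.
The theorem concerns this initialization only, and makes no claim about widths $o(m_c)$.
\end{rmk}

The second theorem bounds the error under corrupted labels by the approximation error of $V$ alone.
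There is no variance term, although $V$ has dimension of order $n/\log n$.

\begin{thm}[Noiseless Rates]\label{thm:rate}
Fix $d\ge2$, $\gamma\in(0,1]$ and $K\ge1$, and let $n\ge n_0(d,\gamma,K)$.
Consider the network with trained outputs and the schedule~\eqref{eq:schedule}.
Suppose that the response has median $f^\circ$ with margin $\gamma$, and put $\Delta=\min_{g\in V}\nm{f^\circ-g}_\rho$.
With probability at least $1-1/n$, every solution satisfies the following.
\begin{enumerate}[(i)]
\item The parameters converge, the limit interpolates all labels, and $\Rhat(f_t)\le n^{-16K}$ for $t\ge T$.
\item For every $t\in[T,\infty]$,
\[
\nm{f_t-f^\circ}_1\le\frac9\gamma(\Delta+n^{-K}),\qquad
\nm{f_t-f^\circ}_\rho\le\frac{9\sqrt n}\gamma(\Delta+n^{-K}).
\]
\end{enumerate}
In particular, simultaneously for all $0<s\le d/2$,
\[
\sup_{t\in[T,\infty]}\nm{f_t-f^\circ}_1\le C(d,\gamma)\,(1+\nm{f^\circ}_{H^s})\Bigl(\frac{\log n}n\Bigr)^{s/q}.
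\]
\end{thm}

\begin{rmk}[Rates]
By Proposition~\ref{prop:lower}, the last bound is optimal up to the logarithm even for clean labels, and every affine rule is polynomially worse.
The initialization does not depend on $s$.
We claim this optimality only in $L^1$.
The squared $L^2$ error tends to zero for $s>q/2$.
For affine targets $\Delta=0$, so the squared $L^2$ error is $O(n^{1-2K})$ for any prescribed $K$, whereas affine rules cannot beat $1/n$.
\end{rmk}

\subsection{Proof Outline}\label{sec:outline}

Steps~(1) and~(2) prove Theorem~\ref{thm:width} in Appendix~\ref{app:width}.
Steps~(3) and~(4) prove Theorem~\ref{thm:rate} in Appendix~\ref{app:rate}.

\emph{(1) Reduction to Integrated Residuals.}
While a third of each spike remains active, the residual decays exponentially and the global gates barely change.
The global output is then a kernel expansion with coefficients $\alpha_i/(n\lambda)$.
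If $\kappa_n$ is large, almost no local neuron switches off, so $b_i\approx\alpha_i$ and we recover ridge regression.

\emph{(2) Sign Preservation at the Threshold.}
A neuron that has switched off may or may not restart when its residual changes sign, so solutions need not be unique.
For binary labels we compare the flow with a two-dimensional system whose residuals keep their signs.
The comparison lasts until the remaining motion is negligible.
At that time $\alpha_i\approx\Psi_\kappa^{-1}(y_i-\mu_\kappa)$ and $\frac1n\sum_i\alpha_i\approx0$, which is~\eqref{eq:root}.

\emph{(3) A Certificate for Least Absolute Deviations.}
With trained outputs, local neurons never switch off.
The whole path therefore has length at most $D$, whatever the scale $A$.
For large $A$, this forces $\alpha$ to be almost orthogonal to $V$ on the sample.
Since $\alpha_i=\operatorname{arsinh}(b_i/\eps_i)$, a multiple of $\alpha$ is an approximate subgradient of the absolute loss.

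\emph{(4) Removing the Noise.}
The margin makes the expected absolute loss grow linearly in $\nm{g-f^\circ}_1$.
Sampling errors on $V$ are also linear in the distance, with a smaller slope, and so they contribute no additive term.

\section{A Closed-Form Illustration}

For $\alpha\ge\kappa$ we have $\Psi_\kappa(\alpha)=\alpha/2+\kappa/(d+1)$.
Substitution into~\eqref{eq:root} gives
\[
\mu_\kappa=\mu\Bigl(1-\frac\kappa{d+1}\Bigr)\qquad\text{for }0<\kappa\le1-\mu .
\]
In this range, widening the network increases its limiting excess risk.
For $d=3$, $a_n=\bar a_n$ and $\mu=\kappa=1/2$, the width is of order $n^8\log^4n$, and the network predicts $7/16$ in place of $1/2$.
In the same dimension, Theorem~\ref{thm:rate} gives error $O((\log n/n)^{3/4})$ on $\mathcal F_{3/2}$, against at least $cn^{-3/10}$ for kernel flows.

\section{Conclusion}

Spikes that are negligible on test data still set the loss that the rest of the network minimizes.
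With frozen outputs, this fixes the width at which the guarantee of \cite{park} breaks down.
With trained outputs, it lets an interpolating network learn from corrupted labels at the noiseless rate.
We leave open the optimal $L^2$ rate under corruption, and the threshold for $d\ge5$ with $a_n=\bar a_n$ or for polynomially small $\lambda_n$.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$.
A \emph{bump of radius $b$} at $w$ is the function $\psi(\nm{x-w}/b)$.
For bumps $\psi_k$ of radius $b\le1$ with disjoint supports,
\begin{equation}\label{eq:bumps}
\Bigl\lVert\sum_k\beta_k\psi_k\Bigr\rVert_{H^s}\le Cb^{q/2-s}\nm\beta_2 .
\end{equation}
For even integers $s\ge0$ this follows by applying powers of the Laplacian.
H\"older's inequality in the harmonic expansion gives the other $s\ge0$.

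Take $M$ disjoint bumps of radius $cM^{-1/q}$.
Each equals one on a cap $B_k$ of mass at least $c/M$.
Let $f_\omega=\beta\sum_k\omega_k\psi_k$ with independent uniform signs $\omega_k$ and $\beta=cM^{-s/q}$.
By~\eqref{eq:bumps}, $f_\omega\in\mathcal F_s$.
It suffices to prove the probability bounds on average over $\omega$.

(i) Take $M=2n$ and condition on the data and the rule's randomness.
At least $n$ bumps vanish on the sample, and their signs remain independent and uniform.
For each of them, at least one of the two signs gives $\int_{B_k}|\widehat f-f_\omega|\,d\rho\ge\beta\rho(B_k)$.
With probability at least $1/2$ this occurs for half of them, and then $\nm{\widehat f-f_\omega}_1\ge c\beta$.

(ii) Condition on the inputs and the rule's randomness. The error is
\[
Y=w_0+\sum_k\omega_kv_k+\sum_i\xi_iw_i,\qquad v_k=\beta\Bigl(\sum_i\psi_k(x_i)w_i-\psi_k\Bigr).
\]
At least half of the bumps are nonzero on at most $2n/M$ inputs.
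For such a bump and $x\in B_k$, either $|v_k(x)|\ge\beta/2$ or $\sum_i\psi_k(x_i)w_i(x)\ge1/2$.
In the second case, Cauchy--Schwarz gives $\sum_iw_i(x)^2\ge M/(8n)$.
Hence
\[
I:=\int\bigl(\E[Y(x)^2]\bigr)^{1/2}d\rho(x)\ge c\min\{\beta,\sqrt{M/n}\}.
\]
Each $Y(x)$ is a constant plus independent symmetric terms of bounded kurtosis.
Thus $\E[Y(x)^4]\le C\E[Y(x)^2]^2$, and H\"older's inequality gives $\E\nm Y_1\ge cI$.
Minkowski's inequality gives $\E\nm Y_1^2\le I^2$.
By the Paley--Zygmund inequality, $\nm Y_1\ge cI$ with probability at least $c$.
Now take $M=\lceil n^{q/(2s+q)}\rceil$.
For constant targets, use the same argument with $M=1$, $\psi_1\equiv1$ and $\beta=1/2$.\qed

\section{Dictionary Lemmas}\label{app:dictionary}

\subsection{Approximation and Stability}

Let $\phi_0(u)=\mathbf 1\{u\ge0\}$, $\phi_1=\phi$ and $\mathcal S_kf(w)=\int\phi_k(w^\top x)f(x)\,d\rho(x)$.
Let $\mathcal Y_0$ and $\mathcal Y_1$ be the closed spans in $L^2(\rho)$ of the harmonics of odd degree at least $3$ and of even degree at least $2$.
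Their sum is the orthogonal complement of the affine functions.
We use two published facts.
\begin{enumerate}[(F1)]
\item The operator $\mathcal S_k$ vanishes on $\mathcal Y_{1-k}$. On $\mathcal Y_k$ it multiplies degree $l$ by a number of modulus $\asymp l^{-t_k}$, where $t_k=d/2+k$ \cite[Appendix~D]{bach}.
\item If $t>q/2$, $\ell$ is small and $F\in H^t$ vanishes on an $\ell$-dense set, then $\nm F_\rho\le C\ell^t\nm F_{H^t}$ (\cite{arcangeli}, applied in finitely many charts).
By H\"older's inequality, it follows that $\nm F_{H^{t-s}}\le C\ell^s\nm F_{H^t}$ for $0\le s\le t$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
By maximality $\{\pm w_j\}$ is $\ell$-dense.
Volume comparison gives $N\le C\ell^{-q}$ and $\#\{j\mid|w_j^\top x|\le2\ell\}\le C\ell^{1-q}$ for every $x$.
We first study the space $V_0$ of functions
\begin{equation}\label{eq:expansion}
g(x)=g_0(x)+\sum_{j\le N}\sum_{k=0}^1\beta_{jk}\ell^{-k}\phi_k(w_j^\top x),\qquad g_0\text{ affine}.
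\end{equation}

\emph{Approximation.}
Let $u$ be $f$ minus its orthogonal projection onto $V_0$, and write $u=u_0+u_1$ with $u_k\in\mathcal Y_k$.
Orthogonality, (F1) and parity show that $\mathcal S_ku_k$ vanishes at every $\pm w_j$.
Therefore
\[
\nm{u_k}_{H^{-s}}\le C\nm{\mathcal S_ku_k}_{H^{t_k-s}}\le C\ell^s\nm{\mathcal S_ku_k}_{H^{t_k}}\le C\ell^s\nm{u_k}_\rho .
\]
Since $\nm u_\rho^2=\langle u,f\rangle\le\nm u_{H^{-s}}\nm f_{H^s}$, part~(i) holds for $V_0$.

\emph{Coefficients.}
Fix $k$ and let $\beta_k=(\beta_{jk})_j$.
Place bumps of radius $c_0\ell$ with heights $\beta_{jk}$ at $w_j$ and $(-1)^{k+1}\beta_{jk}$ at $-w_j$.
Let $F\in\mathcal Y_k$ be their sum minus its projection onto the affine functions.
This projection is bounded by $C$ times the $L^1$ norm of the sum, hence by $C(c_0\ell)^q\sqrt N\nm{\beta_k}_2$.
For a small constant $c_0$ we obtain $\sum_j\beta_{jk}F(w_j)\ge\frac12\nm{\beta_k}_2^2$.
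By (F1) and~\eqref{eq:bumps}, $F=\mathcal S_ku$ with $u\in\mathcal Y_k$ and $\nm u_\rho\le C\ell^{-1/2-k}\nm{\beta_k}_2$.
Since $\langle g,u\rangle=\ell^{-k}\sum_j\beta_{jk}F(w_j)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:riesz}
\nm\beta_2\le C\ell^{-1/2}\nm g_\rho .
\end{equation}

\emph{From Steps to Ramps.}
Put $\delta=\ell^{2d}$.
The space $V$ is obtained by replacing $\phi_0(u)$ in~\eqref{eq:expansion} with $(\phi(u+\delta)-\phi(u))/\delta$.
This changes each step by at most $C\sqrt\delta$ in $L^2(\rho)$.
It therefore changes $g$ by at most $C\sqrt{N\delta}\nm\beta_2\le C\ell^{d/2}\nm g_\rho$.
Hence part~(i) and~\eqref{eq:riesz} also hold for $V$.

\emph{Pointwise Bound.}
Let $g\in V$, and let $B$ be the cap of radius $\ell$ about $x$.
The terms with $|w_j^\top x|>2\ell$ are affine on $B$.
The sum of the others is bounded on $B$ by $C\ell^{(1-q)/2}\nm\beta_2\le C\ell^{-q/2}\nm g_\rho$.
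The affine part therefore has root-mean-square at most $C\ell^{-q/2}\nm g_\rho$ on $B$.
Its value at $x$ is at most $C$ times this quantity.
Indeed, averaging over rotations that fix $x$ reduces it to an affine function of $\nm{u-x}^2/\ell^2\in[0,1]$, and for uniform $u\in B$ this variable has density $\asymp t^{q/2-1}$.
This proves the first bound in~(ii).
The second follows from $\nm g_\rho^2\le\nm g_1\nm g_\infty$.

Finally, \eqref{eq:riesz} and~(ii) bound $\beta$, and then $g_0$, by $\ell^{-C}\nm g_1$.
Rewriting~\eqref{eq:expansion} in terms of the $\varphi_j$ costs another power of $1/\ell$, which proves~(iii).
\end{proof}

\subsection{Sampling}

The next lemma bounds sampling errors on an $L^1$ ball of $V$ by a small multiple of its radius.
Contraction reduces the problem to the sup norm of one random element of $V$.
We write $\E_n$ for the sample average.

\begin{lem}\label{lem:sampling}
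There is $C_1(d,\gamma)\ge1$ such that the following holds for $\ell$ as in~\eqref{eq:schedule} and $n\ge n_0(d,\gamma)$.
Let $\varrho>0$, and let $L(u;x,y)$ be measurable, $1$-Lipschitz in $u$ and zero at $u=0$.
With probability at least $1-n^{-2}$,
\[
\sup_{g\in V,\ \nm g_1\le\varrho}\bigl|(\E_n-\E)L(g(x);x,y)\bigr|\le\gamma\varrho/8 .
\]
\end{lem}

\begin{proof}
Denote the supremum by $\varrho Y$, and let $\Pi$ be the reproducing kernel of $V\subset L^2(\rho)$.
Lemma~\ref{lem:dictionary}(ii) gives $|\Pi|\le\Lambda$ and $\int\Pi(x,u)^2d\rho(u)\le\Lambda$.
For independent uniform signs $\sigma_i$, put $S=\frac1n\sum_i\sigma_i\Pi(\cdot,x_i)\in V$.
Then $|\frac1n\sum_i\sigma_ig(x_i)|=|\langle g,S\rangle|\le\nm g_1\nm S_\infty$.
Symmetrization and the contraction inequality \cite[Theorem~4.12]{ledoux}, each at the cost of a factor two, give $\E e^{uY}\le\E e^{4u\nm S_\infty}$ for $u>0$.

By Lemma~\ref{lem:dictionary}(iii), every $g\in V$ is Lipschitz with constant $\ell^{-C_0}\nm g_\infty$.
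There is thus a fixed net of at most $Cn^{C_0}$ points on which $\max|S|\ge\frac12\nm S_\infty$.
If $8u\Lambda\le n$, the bound $\cosh t\le1+t^2$ on $[-1,1]$ gives $\E e^{\pm8uS(x)}\le e^{64u^2\Lambda/n}$ at each point.
Markov's inequality with $u=\gamma n/(1024\Lambda)$ yields
\[
\Pr[Y>\gamma/8]\le Cn^{C_0}\exp\bigl(-2^{-14}\gamma^2n/\Lambda\bigr).
\]
Since $n/\Lambda=C_1\log n/C$, this is at most $n^{-2}$ for large $C_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

We use normalized time and take $n$ large.
In both cases $\kappa_n$ is bounded away from zero.
Put $B=1$ in case~(i) and $B=7/\kappa$ in case~(ii).
Let $g_\tau$ be the output of the global rows, and define
\[
k_*(x,u)=(1+x^\top u)\Pr[Z^\top x>1,\ Z^\top u>1],\qquad
\widetilde g_\tau=\frac1{n\lambda}\sum_i\alpha_i(\tau)k_*(\cdot,x_i),
\]
where $Z\sim N(0,I_d)$.
The kernel $k_*$ is continuous and positive semidefinite, and $0\le k_*<1/3$ \cite[Lemma~4.1]{park}.

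\subsection{Initialization and Residual Decay}

With probability tending to one, the following hold.
\begin{enumerate}[(E1)]
\item The inputs are more than $2a\sqrt{1+B}$ apart, and no initial preactivation at an input is zero.
\item $|F_i(u)-(1-u/\kappa_n)_+^{q/2}|\le1/n$ for all $i$ and all $u\ge0$.
\item $|(pm)^{-1}\#\{j\text{ global}\mid Z_j\in Q\}-\Pr[Z\in Q]|\le1/n$ for every intersection $Q$ of two half-spaces.
\end{enumerate}
Indeed, (E1) follows from~\eqref{eq:sep} and $n^2a^q\le1/\log n$.
For (E2), note that $U_j(0)>u$ means $C_j^\top x_i>1-h(1-u/\kappa_n)$.
A cap of depth $h$ has mass proportional to $\int_0^h[t(2-t)]^{q/2-1}dt$, so $\E F_i(u)=(1-u/\kappa_n)_+^{q/2}+O(h)$.
Since $h\le n^{-4/3}$ and $\nu\le n^{-2}$, \eqref{eq:critical} gives $\nu m\ge cn^4$ and $pm\ge cn^3$.
Chernoff's bound controls $|J_i|$ and the number of global rows.
Given these numbers, the Vapnik--Chervonenkis inequality for the independent pairs bounds all deviations by $O(\sqrt{n^{-3}\log n})$.
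This proves (E2) and (E3).

Fix any solution on this event.
Local rows outside $\bigcup_iJ_i$ never move.
Let $\tau^*$ be the supremum of the times up to which
\begin{equation}\label{eq:bootstrap}
\int_0^\tau|r_i|<B\kappa_n\quad\text{and}\quad\chi_i\ge\frac13\qquad\text{for all }i .
\end{equation}
These conditions hold at time zero.
They are open in $\tau$, because $\chi_i$ counts strictly positive continuous functions.
Hence they cannot hold at a finite $\tau^*$.

The next lemma controls the flow before $\tau^*$ without linearizing the spikes.

\begin{lem}\label{lem:bootstrap}
On $[0,\tau^*)$, every $J_i$ is isolated, and
\begin{gather}
\nm r_n\le e^{-\tau/3},\qquad |g_\tau'(x)|\le\lambda^{-1}e^{-\tau/3},\qquad |r_i|\le(1+\tau/\lambda)e^{-\tau/3},\label{eq:decay}\\
\nm{g_\tau-\widetilde g_\tau}_\infty\le Cn^{-1/3}/\lambda,\qquad \nm{f_t-g_\tau}_\rho\le Cn^{-1/2}/\lambda .\label{eq:reduction}
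\end{gather}
The derivative bound holds for each $x$ and almost every $\tau$.
If $\tau^*=\infty$, the parameters converge and the limit interpolates.
\end{lem}

\begin{proof}
While $J_i$ is isolated, \eqref{eq:rows} and~\eqref{eq:bootstrap} show that its preactivations change by at most $Bh/(1-h)$ anywhere on the sphere.
They thus stay negative outside the cap of radius $a\sqrt{1+B}$ about $x_i$.
By (E1), isolation persists.

By Proposition~\ref{prop:response}(i), $r_i'=-g_\tau'(x_i)-\chi_ir_i$.
The global term is a positive semidefinite matrix applied to $r$ \cite[Lemma~C.1]{park}, so $\nm r_n\le e^{-\tau/3}$.
By~\eqref{eq:rows}, each row travels a distance at most $3\sqrt2n/(\nu\sqrt m)\le Cnh\le Cn^{-1/3}$.
This proves the last assertion.
It also shows that a global gate at $x$ can change only if $|Z_j^\top x-1|\le Cn^{-1/3}$.
By (E3), at most $Cn^{-1/3}pm$ rows satisfy this.
Using (E3) again and $\nu=pn\lambda$,
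\[
g_\tau'(x)=\frac1{\nu m}\sum_ir_i\,z_x^\top z_i\sum_{j\text{ global}}\mathbf 1\{\theta_j^\top z_x>0\}\vartheta_{ji}
=\frac1{n\lambda}\sum_i\bigl(k_*(x,x_i)+O(n^{-1/3})\bigr)r_i ,
\]
uniformly in $x$.
This gives the bound on $g_\tau'$ and, after integration, the first bound in~\eqref{eq:reduction}.
The bound on $r_i$ follows from $|r_i|'\le\lambda^{-1}e^{-\tau/3}-|r_i|/3$, and it implies $\int_0^\tau|r_i|\le12/\lambda$.

The total output of $J_i$ starts at zero.
By~\eqref{eq:rows} it is everywhere at most $F_i(0)\int_0^\tau|r_i|\le C/\lambda$ in absolute value.
These outputs have disjoint supports of total mass at most $Cna^q\le C/n$, which proves the second bound in~\eqref{eq:reduction}.
\end{proof}

\subsection{Above the Threshold}

In case~(i), $\int_0^\tau|r_i|\le12/\lambda=o(\kappa_n)$ up to and including $\tau^*$.
Every row with $U_j(0)>12/\lambda$ stays active, so (E2) gives $|\chi_i-1|\le C/(\kappa_n\lambda)+1/n$.
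Thus~\eqref{eq:bootstrap} would hold at a finite $\tau^*$, and so $\tau^*=\infty$.
Integration gives $|b_i-\alpha_i|\le C/(\kappa_n\lambda^2)+C/(n\lambda)$.

Let $G=(k_*(x_i,x_k))_{i,k}$.
For $\tau\ge\log n$, the identity $y_i=g_\tau(x_i)+b_i+r_i$ and Lemma~\ref{lem:bootstrap} give
\[
\Bigl(I+\frac G{n\lambda}\Bigr)\alpha=y+\zeta,\qquad \nm\zeta_n\le\frac{Cn^{-1/3}}\lambda+\frac C{\kappa_n\lambda^2}=o(\sqrt\lambda).
\]
Hence $\widetilde g_\tau$ is kernel ridge regression with labels $y+\zeta$.
By \cite[Eq.~(B.1)]{park}, it is within $\nm\zeta_n/(2\sqrt\lambda)$ in $L^2(\rho)$ of ridge regression with labels $y$.
The latter converges to $f^\star$ in probability when $\lambda\to0$ and $n\lambda\to\infty$ \cite[Lemmas~4.1 and~B.3]{park}.
Together with~\eqref{eq:reduction}, this proves~(i).

\subsection{At the Threshold}

In case~(ii), put $\pi_\pm=(1\pm\mu)/2$ and $\Psi=\Psi_{\kappa_n}$.
The number $k_0=\int k_*(x,u)\,d\rho(u)\in(0,1)$ does not depend on $x$.
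Chebyshev's inequality in the reproducing kernel Hilbert space of $k_*$, whose norm dominates the sup norm, gives with probability tending to one
\begin{equation}\label{eq:lln}
\Bigl\lVert\frac1n\sum_i\mathbf 1\{y_i=\pm1\}k_*(\cdot,x_i)-\pi_\pm k_0\Bigr\rVert_\infty\le n^{-1/3}.
\end{equation}

\emph{The Comparison System.}
Define $\bar\alpha_\pm$ by $\bar\alpha_\pm(0)=0$ and
\[
\bar\alpha_\pm'=\bar r_\pm:=\pm1-\bar g-\Psi(\bar\alpha_\pm),\qquad
\bar g=\frac{k_0}\lambda(\pi_+\bar\alpha_++\pi_-\bar\alpha_-).
\]
Then $\bar r_\pm'=-\frac{k_0}\lambda(\pi_+\bar r_++\pi_-\bar r_-)-\Psi'(\bar\alpha_\pm)\bar r_\pm$.
While $\bar r_+>0>\bar r_-$, this gives $|\bar r_\pm|'\ge-\frac2\lambda|\bar r_\pm|$ and $(\bar r_+-\bar r_-)'\le-\frac12(\bar r_+-\bar r_-)$.
The signs therefore never change, and
\begin{equation}\label{eq:ideal}
e^{-2\tau/\lambda}\le\pm\bar r_\pm\le2e^{-\tau/2},\qquad 0\le\pm\bar\alpha_\pm\le4,\qquad|\bar g|\le1 .
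\end{equation}

\emph{Before Time $\tau_0=\sqrt{\log n}$.}
Let $\tau_1\le\min\{\tau_0,\tau^*\}$ be the supremum of the times up to which $y_ir_i>0$ for all $i$.
On $[0,\tau_1]$, Proposition~\ref{prop:response}(i) and (E2) give $\chi_i=\Psi'(\alpha_i)+O(1/n)$, and hence $b_i=\Psi(\alpha_i)+O(1/n)$.
Let $E=\max_i|\alpha_i-\bar\alpha_{y_i}|$.
By~\eqref{eq:reduction} and~\eqref{eq:lln},
\[
\nm{g_\tau-\bar g}_\infty\le\frac{E+Cn^{-1/3}}\lambda,\qquad
\max_i|r_i-\bar r_{y_i}|\le\frac{2(E+Cn^{-1/3})}\lambda .
\]
Gronwall's inequality gives $E\le Cn^{-1/3}e^{2\tau_0/\lambda}$.
Since $\tau_0/\lambda\le(\log n)^{5/6}$, both displayed errors and $E$ are at most $n^{-1/4}$, whereas $|\bar r_\pm|\ge n^{-o(1)}$.
At $\tau_1$ we thus have $y_ir_i>0$, $\int_0^{\tau_1}|r_i|\le5<B\kappa_n$ and $\chi_i\ge\frac12-\frac1n$.
Hence $\tau_1=\tau_0<\tau^*$.

\emph{After Time $\tau_0$.}
By~\eqref{eq:decay}, the integrals of $|r_i|$ and $|g_\tau'(x)|$ over $[\tau_0,\tau^*)$ are at most $\delta_n=C\tau_0\lambda^{-1}e^{-\tau_0/3}\to0$.
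Rows of $J_i$ with $s_j=y_i$ have only increased before $\tau_0$, so they satisfy $U_j\ge U_j(0)-\delta_n$ afterwards.
Therefore $\chi_i\ge\frac12F_i(\delta_n)=\frac12-o(1)$ and $\int_0^\tau|r_i|\le6<B\kappa_n$ up to and including $\tau^*$.
It follows that $\tau^*=\infty$, and that $\nm{f_t-\bar g(\tau_0)}_\rho\to0$ uniformly over $\tau\in[\tau_0,\infty]$.

\emph{The Limit.}
The inverse of $\Psi$ is $2$-Lipschitz, so~\eqref{eq:ideal} gives $\bar\alpha_\pm=\Psi^{-1}(\pm1-\bar g)+o(1)$ at time $\tau_0$.
Also $\pi_+\bar\alpha_++\pi_-\bar\alpha_-=\lambda\bar g/k_0\to0$, and $\Psi^{-1}\to\Psi_\kappa^{-1}$ locally uniformly.
Every limit point of $\bar g(\tau_0)$ is thus a zero of the strictly decreasing function
\[
Q(u)=\pi_+\Psi_\kappa^{-1}(1-u)-\pi_-\Psi_\kappa^{-1}(1+u).
\]
On the positive axis, $\Psi_\kappa'$ is nonincreasing, and strictly decreasing near zero.
Hence $\Psi_\kappa^{-1}(b)/b$ is strictly increasing for $b>0$, and
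\[
Q(\mu)=\frac{1-\mu^2}2\Bigl[\frac{\Psi_\kappa^{-1}(1-\mu)}{1-\mu}-\frac{\Psi_\kappa^{-1}(1+\mu)}{1+\mu}\Bigr]<0<Q(0).
\]
The unique zero $\mu_\kappa$ lies in $(0,\mu)$, which proves~(ii).\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We take $n$ large.
By~\eqref{eq:sep}, and by Lemma~\ref{lem:sampling} with $L(u)=|u|$, the following holds with probability at least $1-2n^{-2}$.
The inputs are more than $n^{-4}$ apart, no initial preactivation at an input is zero, and every $g=\sum_j\beta_j\varphi_j\in V$ satisfies
\begin{equation}\label{eq:norming}
\tfrac78\nm g_1\le\nm g_{n,1}\le\tfrac98\nm g_1,\qquad \sum_j|\beta_j|\le P\nm g_{n,1}.
\end{equation}
The last bound uses Lemma~\ref{lem:dictionary}(iii).
The next three lemmas hold on this event for every $y\in[-1,1]^n$ and every solution.

\subsection{Residual Decay and Convergence}

A local neuron has initial preactivation $A(\eta-\nm{x-C_j}^2/2)\le4\sqrt\eps$.
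The centers are $\sqrt\eta$-separated and $\sqrt\eta$-dense, so
\begin{equation}\label{eq:local}
|J_i|\le C,\qquad\max_{j\in J_i}u_j(0)\ge2\sqrt\eps,\qquad \eps\le\eps_i\le C\eps .
\end{equation}
Local neurons outside $\bigcup_iJ_i$ never move, and their output weights remain zero.

The first lemma bounds the length of the path independently of $A$.

\begin{lem}\label{lem:length}
Every $J_i$ stays isolated, $\nm r_n\le e^{-8t/D^2}$, and $\int_0^\infty\nm{\dot\Theta}\,dt\le D/2$.
\end{lem}

\begin{proof}
While $\nm{\Theta-\Theta(0)}\le D$, a local neuron has negative preactivation outside the cap of radius $(2\eta+2\sqrt2D/A)^{1/2}\le4\sqrt{D/A}$ about its center.
Since $8\sqrt{D/A}<n^{-4}$, every $J_i$ is isolated.
Proposition~\ref{prop:response}(ii) gives $u_j\ge u_j(0)$.
Keeping only the velocities of the local output weights,
\[
-\frac d{dt}\nm r_n^2=\nm{\dot\Theta}^2\ge\frac4{n^2}\sum_ir_i^2\sum_{j\in J_i}u_j^2\ge\frac{16}{D^2}\nm r_n^2 .
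\]
This gives the decay, and also $-\frac d{dt}\nm r_n\ge\frac2D\nm{\dot\Theta}$ while $r\ne0$.
The flow stops if $r=0$.
Since $\nm{r(0)}_n\le1$, the path has length at most $D/2$ and never reaches distance $D$.
\end{proof}

This proves Theorem~\ref{thm:rate}(i).

\subsection{The Absolute-Loss Certificate}

Define $g_t=\sum_{j\text{ global}}Ac_j(t)\varphi_j\in V$.
The next lemma shows that $g_t$ is the network's prediction away from the spikes, and that $\alpha$ is almost orthogonal to $V$.

\begin{lem}\label{lem:orthogonal}
For $t\ge T$, we have $\nm{g_t}_{n,1}\le CD^2$ and
\begin{gather}
\nm{f_t-g_t}_\rho\le2n^{-2K},\qquad\max_i|y_i-g_t(x_i)-b_i|\le2n^{-2K},\label{eq:split}\\
\Bigl|\sum_i\alpha_ig(x_i)\Bigr|\le\frac{\nm g_{n,1}}{nD^2}\qquad\text{for all }g\in V.\label{eq:orthogonal}
\end{gather}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:length}, each neuron in $\bigcup_iJ_i$ has output at most $6D^2$ in absolute value, on a cap of mass at most $4\sqrt{D/A}$.
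Hence $|b_i|\le CD^2$, and the local output has $L^2(\rho)$ norm at most $CnD^2(D/A)^{1/4}\le n^{-2K}$.

Let $\Sigma=\sum_{j\text{ global}}A|c_j|$.
The global output differs from $g_t$ by at most $\sqrt2\Sigma D/A$ everywhere.
Since $\nm{f_t}_{n,1}\le2$, \eqref{eq:norming} gives
\[
\Sigma\le P\nm{g_t}_{n,1}\le P\bigl(2+CD^2+\sqrt2\Sigma D/A\bigr).
\]
As $A\ge4PD$, we obtain $\Sigma\le CPD^2$ and $\nm{g_t}_{n,1}\le CD^2$.
The difference above is then at most $CPD^3/A\le n^{-2K}$.
Together with $\max_i|r_i|\le n^{1/2-8K}$, this proves~\eqref{eq:split}.

For a global neuron, $\dot c_j=\frac2n\sum_ir_i\phi(\theta_j^\top z_i)$ and $|\phi(\theta_j^\top z_i)-A\varphi_j(x_i)|\le\sqrt2D$.
We integrate, using $|c_j|\le D$ and $\int_0^\infty\nm r_n\,dt\le D^2/8$, to find
\[
\frac A{2\sqrt2}\Bigl|\sum_i\alpha_i\varphi_j(x_i)\Bigr|\le D+D^3 .
\]
By~\eqref{eq:norming}, the left side of~\eqref{eq:orthogonal} is at most $CPD^3A^{-1}\nm g_{n,1}$, and the choice of $A$ completes the proof.
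\end{proof}

We can now show that $g_t$ nearly minimizes the absolute loss over $V$.

\begin{lem}\label{lem:lad}
For all $t\ge T$ and $g\in V$,
\[
\nm{y-g_t}_{n,1}\le\nm{y-g}_{n,1}+\frac\gamma4\nm{g_t-g}_{n,1}+n^{-K}.
\]
\end{lem}

\begin{proof}
Since $b_i=\eps_i\sinh\alpha_i$, the numbers $\alpha_i$ and $b_i$ have the same sign.
Lemma~\ref{lem:orthogonal} gives
\[
\sum_i|\alpha_i||b_i|=\sum_i\alpha_i\bigl(b_i+g_t(x_i)\bigr)-\sum_i\alpha_ig_t(x_i)\le2\sum_i|\alpha_i|+1 .
\]
Let $k$ maximize $|\alpha_k|$.
If $|\alpha_k|\ge1$, it follows that $|b_k|\le3n$, so $|\alpha_k|\le\operatorname{arsinh}(3n/\eps)$.
With $\Gamma=40K/\gamma$, we conclude in either case that $\max_i|\alpha_i|\le(\Gamma+2)\log n$.
Conversely, if $|b_i|\ge n^{-2K}$, then~\eqref{eq:local} gives $|\alpha_i|\ge\log(|b_i|/\eps_i)\ge(\Gamma-2K-1)\log n$.

Put $\omega_i=\alpha_i/((\Gamma+2)\log n)\in[-1,1]$.
Whenever $|b_i|\ge n^{-2K}$, we have $|\omega_i-\operatorname{sign}b_i|\le(2K+3)/\Gamma\le\gamma/8$.
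Treating the remaining indices by the triangle inequality, we obtain for all $i$ and $u\in\R$
\[
|b_i+u|\ge|b_i|+\omega_iu-\frac\gamma8|u|-2n^{-2K}.
\]
Take $u=g_t(x_i)-g(x_i)$ and average over $i$.
By~\eqref{eq:orthogonal}, the linear term is at least $-\frac\gamma8\nm{g_t-g}_{n,1}$.
By~\eqref{eq:split}, replacing $b_i$ with $y_i-g_t(x_i)$ on both sides costs at most $4n^{-2K}$.
Finally, $6n^{-2K}\le n^{-K}$.
\end{proof}

\subsection{Proof of the Risk Bounds}

Let $g^\circ\in V$ satisfy $\nm{g^\circ-f^\circ}_\rho=\Delta$, and put
\[
\varrho=\frac8\gamma(\Delta+n^{-K}),\qquad L(u;x,y)=|y-g^\circ(x)-u|-|y-g^\circ(x)| .
\]
We add the event of Lemma~\ref{lem:sampling} for this $L$ and $\varrho$.
The total failure probability is at most $3n^{-2}\le1/n$.

Moving a prediction away from $f^\circ(x)$ by a distance $b$ raises the absolute loss by $b$ with conditional probability at least $(1+\gamma)/2$, and otherwise lowers it by at most $b$.
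Hence $\E|y-g(x)|-\E|y-f^\circ(x)|\ge\gamma\nm{g-f^\circ}_1$ for every $g$.
Every $u\in V$ with $\nm u_1=\varrho$ therefore satisfies
\begin{equation}\label{eq:growth}
\E_nL(u(x);x,y)\ge\gamma\varrho-2\Delta-\frac{\gamma\varrho}8\ge\frac58\gamma\varrho .
\end{equation}

Suppose that $\nm{g_t-g^\circ}_1>\varrho$ for some $t\ge T$, and let $u$ be the positive multiple of $g_t-g^\circ$ with $\nm u_1=\varrho$.
Convexity of $L$, Lemma~\ref{lem:lad} with $g=g^\circ$, and~\eqref{eq:norming} give
\[
\E_nL(u(x);x,y)\le\frac\gamma4\nm u_{n,1}+n^{-K}\le\frac9{32}\gamma\varrho+\frac18\gamma\varrho ,
\]
which contradicts~\eqref{eq:growth}.
Thus $\nm{g_t-g^\circ}_1\le\varrho$.
Since $\Lambda\le n$, Lemma~\ref{lem:dictionary}(ii) also gives $\nm{g_t-g^\circ}_\rho\le\sqrt n\varrho$.
Adding $\Delta$ and the error in~\eqref{eq:split} proves part~(ii) for finite $t$, and convergence of the parameters extends it to $t=\infty$.
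The Sobolev rate follows from Lemma~\ref{lem:dictionary}(i), because $s/q\le1\le K$.\qed

\end{document}
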